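\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\GL}{GL}

\title{Mutually Sufficient Quantizers for Continuous-Space Stochastic Games: Polynomial, Exponential or Impossible}
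\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized Q-learning on a continuous state space, each agent needs a quantizer fine enough to reply to the quantized policies of the others. We ask whether all agents can have one at the same time, and with how many bins. We answer this for weakly continuous games driven by a symmetric set of affine torus automorphisms with random restarts. Depending on the matrix group that the dynamics generate, accuracy $\epsilon$ takes polynomially many bins, takes $\exp(\Theta(1/\epsilon))$ bins, or cannot be reached by any finite quantizers. A single agent always needs only polynomially many. The lower bounds hold in a two-agent team.
\end{abstract}

\section{Introduction}

Quantization is the simplest way to run a tabular learning algorithm on a continuous state space. For one agent it is well understood: if the transition kernel is weakly continuous, every sufficiently fine quantizer yields a near-optimal policy \cite{SYL,KSY}. Altabaa, Yongacoglu and Y\"uksel \cite{AYY} bring this method to stochastic games under the same continuity assumption. Each agent runs Q-learning through its own quantizer and periodically moves to an estimated best reply. Their Theorem 4.1 states that, given the policies of the other agents, a fine enough quantizer makes this reply nearly optimal.

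The requirement is circular. The policies of agent 2 jump at the edges of its bins, so refining its quantizer changes what is fine enough for agent 1, and conversely. Sharing a quantizer does not end the regress, because an agent that steers the state has to know which bin comes \emph{next}. In this paper, we ask whether all quantizers can be fine enough simultaneously, and at what cost.

We call a profile of quantizers \emph{$\epsilon$-sufficient} if every agent has a quantized $\epsilon$-best reply to all quantized policies of the others. Without this property, no update rule can be $\epsilon$-optimal throughout the quantized policy space. We study games on the $d$-dimensional torus in which the state either moves by one of finitely many affine maps or is redrawn uniformly. The set of maps is closed under inverses. These games satisfy all the hypotheses of \cite[Assumption 4.1]{AYY}. The number of bins turns out to be governed by the group $\Gamma\subset\GL_d(\Z)$ generated by the linear parts of the maps:

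\begin{center}
\begin{tabular}{clc}
\hline
Case & Condition on $\Gamma$ & Bins needed\\
\hline
(P) & all eigenvalues of all its elements have modulus one & $\epsilon^{-\Theta(1)}$\\
(E) & virtually solvable, and not (P) & $\exp(\Theta(1/\epsilon))$\\
(I) & not virtually solvable & $\infty$\\
\hline
\end{tabular}
\end{center}

\noindent A group is virtually solvable if it has a solvable subgroup of finite index. Groups in case (P) have this property, so exactly one case applies. All three occur when $d=2$.

\subsection*{Contributions:}
\begin{itemize}
\item In Theorem~\ref{thm:upper}, we construct in cases (P) and (E) one quantizer, of the size shown above, that serves every game in the class. With it, all policy updates of the algorithm of \cite{AYY} are $\epsilon$-optimal once Q-learning has converged.
\item In Theorem~\ref{thm:lower}, we prove the lower bounds in cases (E) and (I). They hold in a two-agent team that does not depend on $\epsilon$. The agents may use different quantizers with arbitrary Borel bins.
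\item In Theorem~\ref{thm:dynamics}, we show that learning runs into this obstruction. In case (I), with any fine common quantizer and random initial policies, all iterates stay a fixed distance from equilibrium with high probability.
\end{itemize}

\subsection*{Organization}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:background} sets up the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:dynamics} treats the policy-updating dynamics, and Section~\ref{sec:example} works out examples.

\medskip
\noindent\textbf{Notation.} We equip $\X=\R^d/\Z^d$ with the sup-norm distance $|x-x'|$ and the uniform probability measure $\lambda$, and write $\bar f=\int f\,d\lambda$. Matrices carry the induced operator norm. For probability measures, $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$. The letter $C$ denotes positive constants that depend only on the data $S,\beta,\gamma$ below and may change from line to line.

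\section{Related Work}\label{sec:related}

The algorithm of \cite{AYY} combines decentralized Q-learning \cite{AY} with finite approximations of weakly continuous Markov decision problems \cite{SYL,KSY}. The single-agent theory rests on continuity of the value function, which is lost when other agents use quantized policies.

Approximations of nonzero-sum games go back to Whitt \cite{Whitt} and Nowak \cite{Nowak}, under total variation or density hypotheses. The most general result we know is due to Saldi, Arslan and Y\"uksel \cite{SAY}. They show that equilibria of fine finite models are approximate equilibria when the kernel is setwise continuous. They also show that weak continuity suffices for zero-sum games and for team optima, and they point out that it does not suffice for general games. We address what happens beyond setwise continuity when the designer may choose the bins freely. Our obstruction differs from the nonexistence of stationary equilibria \cite{Levy}: the team we construct has an exactly optimal quantized policy.

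The proofs borrow several ideas from ergodic theory. For a single transformation, Katok and Stepin \cite{KS} relate entropy to approximation by permutations of $M$ sets with error of order $1/\log M$. This is the source of the rate in case (E). Our construction applies the Rokhlin lemma of Ornstein and Weiss \cite{OW} to boxes in a polycyclic group. Tiles and F{\o}lner sets of controlled size in such groups are known \cite{Weiss,Tessera}, and we include a proof because we need both properties in one set. For nonamenable subgroups of $\mathrm{SL}_2(\Z)$, the absence of almost invariant measures near the diagonal of $\X\times\X$ is a form of relative property (T) \cite{Burger,Ioana}. Proposition~\ref{prop:error}(b) adapts that argument, using $d+1$ points to cover every nonamenable group in every dimension. Actions that permute fine partitions exactly are studied under the name of modular actions \cite{ET}. What is new here is the passage in both directions between best replies and such partitions, and the resulting classification.

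\section{Background and Problem Statement}\label{sec:background}

Fix $\beta,\gamma\in(0,1)$ and a finite nonempty set $S$ of maps $sx=A_sx+b_s$ of $\X$, with $A_s\in\GL_d(\Z)$ and $S=S^{-1}$. Let $G$ be the group of maps generated by $S$, and let $\Gamma=\{A_g:g\in G\}$ be the group of their linear parts. Every $g\in G$ preserves $\lambda$.

\begin{assumption}\label{ass:game}
The game has $N$ agents with finite action sets $\mathbb U^i$ and discount factor $\beta$. The costs $c^i(x,\bu)\in[0,1]$ are $1$-Lipschitz in $x$. The transition kernel is
\[
\mathcal T(\cdot\,|\,x,\bu)=\sum_{s\in S}p_s(\bu)\,\delta_{sx}+\Big(1-\sum_{s\in S}p_s(\bu)\Big)\lambda,
\qquad p_s\ge0,\quad \sum_{s\in S}p_s\le\gamma .
\]
\end{assumption}

We call a draw from $\lambda$ a \emph{restart}. The kernel is weakly continuous and dominates $(1-\gamma)\lambda$. Under every stationary joint policy, the state process therefore satisfies Doeblin's condition and is positive Harris recurrent.

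Let $x_0\sim\lambda$ and $J^i(\bpi)=\E^{\bpi}\sum_{t\ge0}\beta^tc^i(x_t,\bu_t)$. The \emph{regret} of agent $i$ is
\[
\Reg^i(\bpi)=J^i(\bpi)-\inf_{\sigma}J^i(\sigma,\bpi^{-i}),
\]
where $\sigma$ ranges over all its policies. Regret above $\epsilon$ also rules out $\epsilon$-optimality from every initial state, which is the notion used in \cite{AYY}. The laws of the states and the invariant measures are absolutely continuous with respect to $\lambda$, so we ignore null sets throughout.

A \emph{quantizer} $q$ is a finite Borel partition of $\X$ into \emph{bins} of positive measure, and $q(x)$ is the bin containing $x$. Its \emph{mesh} is the largest diameter of a bin. A \emph{quantized policy} of agent $i$ is a map $\X\to\mathbb U^i$ that is constant on the bins of its quantizer $q^i$.

\begin{defn}
A profile $(q^1,\dots,q^N)$ is \emph{$\epsilon$-sufficient} for a game if, for every $i$ and all quantized $\bpi^{-i}$, some quantized $\pi^i$ has $\Reg^i(\pi^i,\bpi^{-i})\le\epsilon$. Let $M(\epsilon)$ be the least $M$ such that every game satisfying Assumption~\ref{ass:game} has an $\epsilon$-sufficient profile with at most $M$ bins per agent. If there is no such $M$, let $M(\epsilon)=\infty$.
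\end{defn}

\begin{remark}
Put $L=\max_s\|A_s\|$ and choose $\alpha\in(0,1]$ with $\beta\gamma L^\alpha<1$. If $N=1$, value iteration shows that the optimal Q-function is $\alpha$-H\"older with constant $(1-\beta\gamma L^\alpha)^{-1}$. A uniform grid with $C\epsilon^{-d/\alpha}$ bins is then $\epsilon$-sufficient, whatever $\Gamma$ is.
\end{remark}

We next recall \cite[Algorithm 1]{AYY}. During an exploration phase, the agents hold a quantized joint policy $\bpi$ fixed. Each agent independently replaces its action by a uniform one with probability $\rho>0$. We write $\bpi_\rho$ for the perturbed policy and $\mu$ for its invariant measure. Each agent runs Q-learning on its bins, with step size $1/(1+\text{number of visits})$.

By \cite[Theorem 2.1]{KY}, if all bin--action pairs recur and the empirical mean costs and transition frequencies converge, such iterates converge almost surely to the optimal Q-function of the limiting finite model. Doeblin's condition supplies these hypotheses. For agent $i$, the limit solves
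\begin{equation}\label{eq:Q}
\hat Q(B,u)=\frac1{\mu(B)}\int_B(\mathcal B\hat V)(x,u)\,\mu(dx),\qquad \hat V(x)=\min_u\hat Q(q^i(x),u),
\end{equation}
where
\[
(\mathcal BV)(x,u)=\E_{\bu^{-i}\sim\bpi_\rho^{-i}(x)}\Big[c^i(x,u,\bu^{-i})+\beta\int V\,d\mathcal T(\cdot\,|\,x,u,\bu^{-i})\Big].
\]
A quantized policy is a \emph{subjective $\delta$-best reply} at $\bpi$ if, in each bin $B$, its action minimizes $\hat Q(B,\cdot)$ up to $\delta$. At the end of the phase, an agent whose policy fails this test moves to one that passes it, possibly with inertia. If all agents pass, $\bpi$ is a \emph{subjective equilibrium}.

\section{Constructing Sufficient Quantizers}\label{sec:upper}

We first bound the regret of a policy update in terms of how often the next bin is unpredictable. We then build quantizers for which this is rare, however the state is steered.

\subsection{A Regret Bound for Policy Updates}

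Call a bin of $q$ \emph{inner} if each $s\in S$ maps it into a single bin. Let $Z_0$ be the union of the other bins, and let $Z_n$ be the set of states that some product of $n$ elements of $S$ sends into $Z_0$. Put
\[
b(q)=\sum_{n\ge0}\gamma^n\lambda(Z_n).
\]

\begin{prop}\label{prop:regret}
Suppose all agents use the same quantizer $q$, of mesh at most $\Delta$. For every quantized $\bpi$ and every subjective $\delta$-best reply $\hat\pi^i$ at $\bpi$,
\[
\Reg^i(\hat\pi^i,\bpi^{-i})\le\frac{\delta+2\Delta}{1-\beta}+\frac{2b(q)+2N\rho}{(1-\beta)^2}.
\]
\end{prop}

\begin{proof}
Count time $0$ as a restart. If $x_t\in Z_0$ and the last restart was at time $t-n$, then $x_{t-n}\in Z_n$. A restart at that time into $Z_n$ has probability at most $\lambda(Z_n)$. Given the past, $n$ further steps without a restart have probability at most $\gamma^n$. Hence $\PP(x_t\in Z_0)\le b(q)$ for all $t$ and all joint policies.

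On an inner bin, both $\bpi_\rho^{-i}$ and the functions $\hat V\circ s$ are constant. So $(\mathcal B\hat V)(\cdot,u)$ oscillates by at most $\Delta$ there. On every bin it takes values in $[0,1/(1-\beta)]$. By \eqref{eq:Q},
\[
|(\mathcal B\hat V)(x,u)-\hat Q(q(x),u)|\le r(x):=\Delta+\frac{\I\{x\in Z_0\}}{1-\beta}.
\]
For any policy $\sigma$ of agent $i$, telescoping gives
\[
J^i(\sigma,\bpi_\rho^{-i})-\int\hat V\,d\lambda=\E\sum_{t\ge0}\beta^t\big[(\mathcal B\hat V)(x_t,u_t^i)-\hat V(x_t)\big].
\]
The bracket is always at least $-r(x_t)$. For $\sigma=\hat\pi^i$ it is at most $\delta+r(x_t)$. Since $\E r(x_t)\le\Delta+b(q)/(1-\beta)$, this proves the bound against $\bpi_\rho^{-i}$, without the term in $\rho$.

Finally, couple the plays under $(\sigma,\bpi^{-i})$ and $(\sigma,\bpi^{-i}_\rho)$ until the first experiment. Their expected costs differ by at most $\sum_t\beta^t(t+1)N\rho=N\rho/(1-\beta)^2$.
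\end{proof}

\subsection{Tiles with Thin Boundaries}

We use the following classical facts \cite{KM,Segal}. A group of unipotent matrices is triangularizable (Kolchin). A solvable subgroup of $\GL_d(\Z)$ is polycyclic and has a finite-index subgroup that is triangularizable over $\mathbb C$ (Mal'cev). A virtually polycyclic group has a torsion-free subgroup of finite index, and all its subgroups are finitely generated.

\begin{lemma}\label{lem:structure}
In cases (P) and (E), $G$ is virtually polycyclic. It has a finite-index subgroup $G_0$ with a normal subgroup $H$ such that $G_0/H\cong\Z^r$. The group $H$ is finitely generated, torsion-free and nilpotent, and its linear parts are unipotent. In case (P), $r=0$.
\end{lemma}

\begin{proof}
Suppose $A\equiv I\pmod 3$ has an eigenvalue $\xi$ that is a root of unity. Then $(\xi-1)/3$ is an algebraic integer whose conjugates all have modulus less than one, so $\xi=1$. In case (P), all eigenvalues are roots of unity by Kronecker's theorem. The finite-index subgroup $\{A\in\Gamma:A\equiv I\pmod 3\}$ is then unipotent. Thus $\Gamma$ is virtually solvable, hence virtually polycyclic, in both cases.

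The translations in $G$ lie in the finitely generated abelian group $\sum_s\Z^{d\times d}\,b_s$. So $G$ is virtually polycyclic too. Choose $G_0$ torsion-free and of finite index, with linear parts congruent to $I$ modulo $3$ and simultaneously triangular over $\mathbb C$. The diagonal entries define a homomorphism $G_0\to(\mathbb C^\times)^d$. By the first paragraph, its image is torsion-free, and trivial in case (P). Let $H$ be its kernel.

The linear parts of $H$ are unitriangular, so some term of its lower central series consists of translations. The commutator of $g\in H$ with translation by $b$ is translation by $(A_g-I)b$. Any product of $d$ such matrices $A_g-I$ vanishes, so $H$ is nilpotent.
\end{proof}

A finite set $F\subset G$ is a \emph{tile} if $G$ is a disjoint union of right translates of $F$.

\begin{lemma}\label{lem:tile}
In cases (P) and (E), for each integer $R\ge2$ there is a tile $F$ with the following properties.
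\begin{enumerate}
\item[(a)] For each $n\ge1$, at most a fraction $Cn/R$ of the elements of $F$ can be moved out of $F$ by $n$ or fewer left multiplications by elements of $S$.
\item[(b)] Both $|F|$ and $\max_{f\in F}\|A_f\|$ are at most $R^C$ in case (P), and at most $e^{CR}$ in case (E).
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be a set of representatives of the left cosets of $G_0$, and let $t_1,\dots,t_r\in G_0$ lift a basis of $G_0/H$. Let $w_1,\dots,w_m$ be a Mal'cev basis of $H$ \cite[\S17]{KM}. This means that the subgroups $\langle w_j,\dots,w_m\rangle$ form a central series with infinite cyclic factors. Write $t^k=t_1^{k_1}\cdots t_r^{k_r}$ and $w^v=w_1^{v_1}\cdots w_m^{v_m}$. Every element of $G$ is uniquely of the form $a\,t^kw^v$ with $a\in D$. There are fixed polynomials $P_j$ such that
\begin{equation}\label{eq:hall}
w^uw^v=w^{v'},\qquad v'_j=v_j+u_j+P_j(u_1,\dots,u_{j-1},v_1,\dots,v_{j-1}).
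\end{equation}

\emph{Step 1: one multiplication.} Let $s\in S$, $a\in D$ and $k\in\{0,\dots,R-1\}^r$. We claim that
\[
s\,a\,t^k=a't^{k'}w^u,\qquad a'\in D,\quad |k'-k|\le C,
\]
where $w^u$ has word length at most $K$ in the $w_j$. Here $K\ge R$ is an integer with $K\le e^{CR}$, and with $K\le CR$ if $r=0$.

Indeed, $sa=a'g$, where $g$ belongs to a fixed finite subset of $G_0$. This settles the case $r=0$. Otherwise, sorting the letters $t_i^{\pm1}$ in $g\,t^k$ takes at most $CR$ swaps of neighbors. Each swap creates an element of $H$ of bounded length. Move these elements, and the $H$-part of $g$, to the right end. Each is conjugated by at most $CR$ letters, and each conjugation multiplies length by at most a constant. This proves the claim. Applying \eqref{eq:hall} one letter at a time, and inducting on $j$, we also get $|u_j|\le K^C$.

\emph{Step 2: the box.} Choose positive integers $n_1,\dots,n_m$ successively, independently of $R$, so that
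\[
|u_j+P_j(u_1,\dots,u_{j-1},v_1,\dots,v_{j-1})|\le K^{n_j-1}
\]
for all $u$ from Step 1 and all $v$ with $0\le v_i<K^{n_i}$ for $i<j$. Set
\[
F=\{a\,t^kw^v:\ a\in D,\ 0\le k_i<R,\ 0\le v_j<K^{n_j}\}.
\]
Multiplying an element of $F$ on the left by $s$ changes each coordinate $k_i$ or $v_j$ by at most a fraction $C/R$ of its range. To leave $F$ within $n$ steps, some coordinate must therefore start within a fraction $Cn/R$ of an end of its range. This gives (a). The matrix $A_{w^v}$ is polynomial in $v$ by unipotence, $\|A_{t^k}\|\le e^{CrR}$, and $|F|\le |D|R^rK^C$. This gives (b).

\emph{Step 3: tiling.} Suppose $H''$ is normal in $H'$, with infinite cyclic quotient generated by $t$, and $H''=\bigsqcup_{y\in Y}Ey$. For every $n\ge1$,
\[
H'=\bigsqcup_{l\in\Z}\ \bigsqcup_{0\le i<n}t^iH''t^{ln}=\bigsqcup_{l\in\Z,\ y\in Y}\big(\{1,t,\dots,t^{n-1}\}E\big)\,y\,t^{ln}.
\]
Apply this to $w_m,\dots,w_1,t_r,\dots,t_1$ in turn. It shows that the box of elements $t^kw^v$ tiles $G_0$. Since $G=\bigsqcup_{a\in D}aG_0$, the set $F$ tiles $G$.
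\end{proof}

\subsection{The Tower Quantizer}

The Rokhlin lemma of \cite{OW} states the following. Let a countable amenable group act on a nonatomic standard probability space, preserving the measure and freely almost everywhere. For every tile $F$ and every $\eta>0$, there is a measurable set $Y$ whose images $fY$, $f\in F$, are disjoint and have total measure at least $1-\eta$.

\begin{theorem}\label{thm:upper}
Let $0<\epsilon\le1/2$. In cases (P) and (E) there is a quantizer $q$, with at most $\epsilon^{-C}$ and $e^{C/\epsilon}$ bins respectively, such that $(q,\dots,q)$ is $\epsilon$-sufficient for every game satisfying Assumption~\ref{ass:game}.

Moreover, if $\delta\le(1-\beta)\epsilon/4$ and $N\rho\le(1-\beta)^2\epsilon/8$, then every subjective $\delta$-best reply has regret at most $\epsilon$. In particular, all agents have regret at most $\epsilon$ at every subjective equilibrium.
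\end{theorem}

\begin{proof}
By Lemma~\ref{lem:structure}, $G$ is amenable. The fixed points of an affine map other than the identity lie in a coset of a proper closed subgroup of $\X$. So $G$ acts freely almost everywhere. Take $F$ from Lemma~\ref{lem:tile}, and take $Y$ from the Rokhlin lemma with $\eta=1/R$.

Let $\Lambda=\max_{f\in F}\|A_f\|$, which is an integer. Cut $Y$ into pieces $Y_j$ by the grid of side $1/(R\Lambda)$. The bins of $q$ are the sets $fY_j$, together with the pieces into which the grid of side $1/R$ cuts the rest of $\X$. The mesh is at most $1/R$, and there are at most $|F|(R\Lambda)^d+R^d$ bins.

If $Sf\subset F$, each $s$ maps $fY_j$ onto the bin $(sf)Y_j$, so $fY_j$ is inner. Thus $fY$ is disjoint from $Z_n$ unless $f$ can leave $F$ within $n+1$ steps. The sets $fY$ have equal measure, so Lemma~\ref{lem:tile}(a) gives
\[
\lambda(Z_n)\le\frac{1+C(n+1)}R,\qquad b(q)\le\frac CR .
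\]
Take $R=\lceil C/\epsilon\rceil$ with $C$ large. Proposition~\ref{prop:regret} gives the second assertion, and Lemma~\ref{lem:tile}(b) gives the number of bins. Subjective best replies always exist, so the profile is $\epsilon$-sufficient.
\end{proof}

\section{Lower Bounds on the Number of Bins}\label{sec:lower}

We now show that predicting the next bin is hard in cases (E) and (I). We then exhibit a team in which every sufficient profile must make such predictions.

\subsection{Predicting the Next Bin}

For a quantizer $q$, define the prediction errors
\[
\ell_s(q)=\min_\varphi\lambda\{x:q(sx)\ne\varphi(q(x))\},\qquad\ell(q)=\max_{s\in S}\ell_s(q),
\]
where $\varphi$ maps bins to bins. Draw a bin with probability equal to its measure, and draw $x,x'$ independently and uniformly from it. Every probability vector satisfies $1-\max_j p_j\le1-\sum_j p_j^2\le2(1-\max_j p_j)$. Hence
\begin{equation}\label{eq:collision}
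\ell_s(q)\le\PP\big(q(sx)\ne q(sx')\big)\le2\ell_s(q).
\end{equation}
Recall that $L=\max_s\|A_s\|$, and put $\Delta_0=1/(8L)$.

\begin{prop}\label{prop:error}
Let $q$ have $M$ bins and mesh at most $\Delta_0$.
\begin{enumerate}
\item[(a)] In case (E), $\ell(q)\ge1/(C\log M)$.
\item[(b)] In case (I), $\ell(q)\ge1/C$.
\end{enumerate}
\end{prop}

\begin{proof}
Represent differences of points of $\X$ by vectors in $[-1/2,1/2)^d$. If $x'-x$ is represented by $v$ with $|v|\le\Delta_0$, then $sx'-sx$ is represented by $A_sv$.

(a) Since determinants are $\pm1$, some product $A=A_{s_m}\cdots A_{s_1}$ has an eigenvalue $\xi$ with $|\xi|>1$. Extend $s_1,\dots,s_m$ periodically and put $g_t=s_t\cdots s_1$, with $g_0$ the identity. Suppose that $q(g_tx)=q(g_tx')$ for $0\le t\le nm$. By induction on $t$, the vector $v$ representing $x'-x$ satisfies $|A^nv|\le\Delta_0$. Pairing with a left eigenvector for $\xi$ confines $v$ to a slab of width $C|\xi|^{-n}$. So each value of $(q\circ g_t)_{0\le t\le nm}$ has probability at most $C|\xi|^{-n}$.

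Write $\Ent$ for Shannon entropy under $\lambda$. The chain rule and the invariance of $\lambda$ give
\[
n\log|\xi|-C\le\Ent\big((q\circ g_t)_{0\le t\le nm}\big)\le\log M+nm\max_s\Ent(q\circ s\mid q).
\]
Let $n\to\infty$ and apply Fano's inequality. For some $s$,
\[
m^{-1}\log|\xi|\le H_2(\ell_s(q))+\ell_s(q)\log M,
\]
where $H_2$ is the binary entropy function. One of the two terms is at least half the left side. Since $M\ge2$, either alternative gives (a).

(b) By the Tits alternative \cite{Tits}, a finitely generated linear group that is not virtually solvable contains a nonabelian free group. So $\Gamma$ is not amenable. By Reiter's criterion, every probability measure $\omega$ on $\Gamma$ then satisfies
\begin{equation}\label{eq:reiter}
\max_s\|A_s\omega-\omega\|\ge1/C,
\end{equation}
where $A_s\omega$ is the left translate. We build such a measure from $q$.

For a partition $\mathcal P$, let $\nu_{\mathcal P}$ be the probability measure on $\X^{d+1}$ with density $\lambda(B)^{-d}$ on $B^{d+1}$, for each cell $B$. It describes $d+1$ independent points from one random cell. Let $\mathcal R$ be the common refinement of the partitions $q$ and $q\circ s$. On the event that all the points share a cell of $\mathcal R$, the density of $\nu_q$ is at most that of $\nu_{\mathcal R}$. By \eqref{eq:collision} and a union bound, the complement has $\nu_q$-measure at most $2d\ell(q)$. Hence $\|\nu_q-\nu_{\mathcal R}\|\le2d\ell(q)$.

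Let $s$ act on all coordinates, so that $s_*\nu_{q\circ s}=\nu_q$. The same argument, with \eqref{eq:collision} applied to $s^{-1}\in S$, gives $\|\nu_{q\circ s}-\nu_{\mathcal R}\|\le2d\ell(q)$. Therefore
\[
\|s_*\nu_q-\nu_q\|=\|\nu_q-\nu_{q\circ s}\|\le4d\ell(q).
\]

Let $\Theta(x_0,\dots,x_d)$ be the matrix whose columns represent $x_1-x_0,\dots,x_d-x_0$. It is invertible almost surely, because $\nu_q$ has a density. The mesh bound gives $\Theta\circ s=A_s\Theta$ almost surely under $\nu_q$. As $\Gamma$ is discrete in $\GL_d(\R)$, a Borel fundamental domain yields a Borel map $\Phi:\GL_d(\R)\to\Gamma$ with $\Phi(AT)=A\Phi(T)$ for $A\in\Gamma$. The measure $\omega=(\Phi\circ\Theta)_*\nu_q$ satisfies $\|A_s\omega-\omega\|\le4d\ell(q)$ for all $s$. Now apply \eqref{eq:reiter}.
\end{proof}

An agent with a fixed action set cannot name the next bin. The following lemma shows that predicting one bit about it is already as hard. A \emph{$q$-labeling} is a function $h:\X\to\{0,1\}$ that is constant on bins. It is \emph{balanced} if $1/4\le\bar h\le3/4$. For a binary function $f$, let $\dist(f,q)$ be the minimum of $\lambda\{f\ne h\}$ over $q$-labelings $h$.

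\begin{lemma}\label{lem:label}
Fix $s\in S$. If $h$ is a uniformly random $q$-labeling, then $\E\dist(h\circ s,q)\ge\ell_s(q)/4$. If all bins have measure at most $1/4$, then some balanced $q$-labeling $h$ has $\dist(h\circ s,q)\ge\ell_s(q)/8$.
\end{lemma}

\begin{proof}
Take $x,x'$ as in \eqref{eq:collision}. Since $\min(p,1-p)\ge p(1-p)$, we have $\dist(h\circ s,q)\ge\frac12\PP(h(sx)\ne h(sx'))$ for each $h$. Distinct bins receive different labels with probability $1/2$. This proves the first claim.

Fix $h$ with $\dist(h\circ s,q)\ge\ell_s(q)/4$. Inside each of $\{h=0\}$ and $\{h=1\}$, choose a union of bins whose measure is within $1/8$ of half the measure of that set. Let $h_1$ be the indicator of the chosen bins, and let $h_2=h+h_1\bmod2$. Both are balanced, and $\dist(h\circ s,q)\le\dist(h_1\circ s,q)+\dist(h_2\circ s,q)$.
\end{proof}

\subsection{A Two-Agent Team}

Fix a finite set $\mathcal Z\subset\X$ that comes within $\Delta_0/4$ of every point. In the \emph{test team}, agent 1 chooses a bit $a^1$ and a vector $e\in\{0,1\}^S$. Agent 2 chooses a bit $a^2$ and a point $z\in\mathcal Z$. The common cost and the transition probabilities are
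\[
c=\tfrac14\big(2\,\I\{a^1\ne a^2\}+a^2+\chi(x,z)\big),\qquad p_s=\frac{\gamma\,e_s}{32|S|},
\]
where $\chi(x,z)=\frac18(|x-z|-\Delta_0/4)^+\in[0,1/16]$. Assumption~\ref{ass:game} holds.

The agents want their bits to agree, preferably at $0$. Agent 1 can use $e$ to steer toward states where they agree at $0$. The term $\chi$ asks agent 2 to locate the state roughly, which rules out very coarse quantizers. Put $\kappa=\beta\gamma/(1024|S|)$.

\begin{lemma}\label{lem:steer}
Suppose agent 2 plays $(h(x),z(x))$, where $1/4\le\bar h\le3/4$. Every deterministic stationary policy $(a^1(x),e(x))$ of agent 1 has
\[
\Reg^1\ge\kappa\sum_{s\in S}\lambda\{e_s\ne1-h\circ s\}.
\]
If that policy is quantized, then $\Reg^1\ge\kappa\dist(h\circ s,q^1)$ for every $s$.
\end{lemma}

\begin{proof}
Let $V$ be the optimal value function of agent 1. Put $W=4(V-\beta\bar V)$ and $\theta=\beta\gamma/32$. The Bellman equation reads
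\[
W(x)=h(x)+\chi(x,z(x))+\frac\theta{|S|}\sum_{s\in S}\min\{0,\,W(sx)-\bar W\}.
\]
The last term lies in $[-\theta\osc W,0]$, where $\osc W=\sup W-\inf W$. Thus $\osc W\le17/16+\theta\osc W$, so $\osc W\le2$ and $|W-h|\le1/16$. Consequently $W(sx)-\bar W$ is within $1/8$ of $h(sx)-\bar h$. It is at least $1/8$ when $h(sx)=1$, and at most $-1/8$ when $h(sx)=0$.

Each coordinate with $e_s\ne1-h(sx)$ therefore raises the optimal Q-value above $V(x)$ by at least $\frac14\cdot\frac\theta{|S|}\cdot\frac18=\kappa$, and these losses add. The cost of a policy from $x$ is at least the optimal Q-value of its first action. Integrating over $x$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\epsilon$ be sufficiently small. In case (E), every $\epsilon$-sufficient profile for the test team gives agent 2 at least $e^{1/(C\epsilon)}$ bins. In case (I), the test team has no $\epsilon$-sufficient profile.
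\end{theorem}

\begin{proof}
Let $(q^1,q^2)$ be $\epsilon$-sufficient, and let $q^2$ have $M$ bins.

\emph{Step 1: replies of agent 2.} Let agent 1 play $e=0$ and an arbitrary $q^1$-labeling $a^1$. The states are then independent and uniform. A reply $(a^2(x),z(x))$ has regret at least
\[
\tfrac14\Big(\lambda\{a^2\ne a^1\}+\int\chi(x,z(x))\,\lambda(dx)\Big).
\]
It follows that
\begin{equation}\label{eq:copy}
\dist(a^1,q^2)\le4\epsilon\quad\text{for every $q^1$-labeling }a^1.
\end{equation}
It also follows that $\int\chi(x,z(x))\,\lambda(dx)\le4\epsilon$ for some $z$ that is constant on the bins of $q^2$. The set $E=\{x:|x-z(x)|>\Delta_0/2\}$ then has measure at most $128\epsilon/\Delta_0$. For each bin $B$ of $q^2$, the set $B\setminus E$ lies in a cube of side $\Delta_0\le1/8$. So all bins of $q^2$ have measure at most $1/4$ when $\epsilon$ is small.

\emph{Step 2: replies of agent 1.} By Lemma~\ref{lem:steer}, every balanced $q^2$-labeling $h$ has $\dist(h\circ s,q^1)\le\epsilon/\kappa$ for all $s$. With \eqref{eq:copy}, this gives $\dist(h\circ s,q^2)\le(4+1/\kappa)\epsilon$. Lemma~\ref{lem:label} yields $\ell(q^2)\le C\epsilon$.

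\emph{Step 3: reducing the mesh.} Let $q$ consist of the sets $B\setminus E$ and of the pieces into which the grid of side $\Delta_0$ cuts $E$. It has mesh at most $\Delta_0$ and at most $M+(8L)^d$ bins. A predictor for $q^2$ gives a predictor for $q$ whose additional errors occur only if $x\in E$ or $sx\in E$. Hence
\[
\ell(q)\le\ell(q^2)+2\lambda(E)\le C\epsilon.
\]
Both assertions now follow from Proposition~\ref{prop:error}.
\end{proof}

\begin{cor}[Trichotomy]\label{cor:main}
For all sufficiently small $\epsilon$,
\[
\begin{array}{ll}
\epsilon^{-d}/C\le M(\epsilon)\le\epsilon^{-C}&\text{in case (P)},\\[2pt]
e^{1/(C\epsilon)}\le M(\epsilon)\le e^{C/\epsilon}&\text{in case (E)},\\[2pt]
M(\epsilon)=\infty&\text{in case (I)}.
\end{array}
\]
\end{cor}

\begin{proof}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, only the first lower bound remains. Let all $p_s$ vanish, and let one agent choose $z$ from a finite $\epsilon$-net at cost $|x-z|$. Any $M$ balls of radius $\frac12(2M)^{-1/d}$ cover at most half of $\X$. A policy with $M$ values therefore pays at least $\frac14(2M)^{-1/d}$ per stage. Regret at most $\epsilon$ forces this to be at most $2\epsilon$.
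\end{proof}

\begin{remark}
Symmetry of $S$ cannot be dropped in case (I). Add a circle coordinate on which every $s$ acts by the same irrational rotation. Take a Rokhlin tower for the rotation with levels $0,\dots,R-1$ and measure at least $1-1/R$. Classify a point on level $t$ by $t$ and by the grid cells, of side $1/R$, of its images under all words of length at most $R-1-t$. Cut the remainder by the same grid. The bins on levels $t<R-1$ are inner, so $b(q)\le C/R$. Proposition~\ref{prop:regret}, which does not use symmetry, then gives sufficient quantizers. A clock that no agent can reverse thus removes the impossibility.
\end{remark}

\section{Policy-Updating Dynamics and Equilibria}\label{sec:dynamics}

Sufficiency concerns all quantized policies, and one might hope that the troublesome ones never arise in play. In the test team, however, they include equilibria of the finite model, and a random initialization produces them.

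\begin{theorem}\label{thm:dynamics}
Let both agents of the test team use a quantizer $q$ of mesh at most $\Delta_0$, whose largest bin has measure $\eta$. Put $\epsilon_q=\kappa\ell(q)/8$.
\begin{enumerate}
\item[(a)] The finite game obtained by averaging the cost and the kernel over each bin with respect to $\lambda$ has a deterministic stationary equilibrium with $\Reg^1\ge\epsilon_q$ in the original game.
\item[(b)] Let $\rho\le1/4$ and $\delta\le1/16$, and draw the initial quantized policies uniformly. With probability at least $1-6\exp(-\ell(q)^2/(32\eta))$ over this draw, every iterate $\bpi_k$ of the algorithm has $\Reg^1(\bpi_k)\ge\epsilon_q$. This holds for any inertia and any selection among estimated $\delta$-best replies, as long as the Q-estimates used for updates are within $1/64$ of their limits.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $s$ with $\ell_s(q)=\ell(q)$, and note that $\eta\le1/8$.

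(a) Take the balanced labeling $h$ of Lemma~\ref{lem:label}. Let agent 2 play $h$, together with a point $z$ that minimizes the average of $\chi$ in each bin. Let agent 1 play an optimal deterministic stationary reply in the finite game. Its bit does not affect transitions, so it equals $h$. The action of agent 2 does not affect transitions either, and it minimizes the stage cost in each bin. The pair is therefore an equilibrium, and Lemma~\ref{lem:steer} bounds its regret.

(b) Fix a bin and the other components of an agent's action. Playing the bit opposite to the other agent's unperturbed bit raises $\hat Q$ by at least $(1-2\rho)/4\ge1/8$. This exceeds $\delta+2/64$. So every update copies the other agent's current labeling. In particular, agent 2 always uses one of the two initial labelings.

Each initial labeling $h$ is uniform. Changing its value on a bin $B$ changes $\bar h$ and $\dist(h\circ s,q)$ by at most $\lambda(B)$, and $\sum_B\lambda(B)^2\le\eta$. Lemma~\ref{lem:label} and the bounded differences inequality give
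\[
\PP\big(\dist(h\circ s,q)<\ell(q)/8\big)\le e^{-\ell(q)^2/(32\eta)},\qquad\PP\big(|\bar h-\tfrac12|>\tfrac14\big)\le2e^{-1/(8\eta)}.
\]
Take a union bound over the two labelings and apply Lemma~\ref{lem:steer}.
\end{proof}

In case (I), Proposition~\ref{prop:error} gives $\epsilon_q\ge1/C$. The probability in (b) then tends to one along every sequence of quantizers with vanishing mesh. In case (E), a quantizer with $M$ bins has $\epsilon_q\ge1/(C\log M)$. The probability tends to one whenever $\eta\log^2M\to0$, as it does for uniform grids.

\section{Examples on the Two-Dimensional Torus}\label{sec:example}

Consider the shears $\tau(x,y)=(x+2y,y)$ and $\tau'(x,y)=(x,y+2x)$. The set $\{\tau^{\pm1}\}$ is in case (P). The product $\tau\tau'$ has trace $6$, so $\{(\tau\tau')^{\pm1}\}$ is in case (E). The two shears generate a free group of rank two, so $\{\tau^{\pm1},\tau'^{\pm1}\}$ is in case (I). Either shear alone needs polynomially many bins, while the two together admit no sufficient quantizers.

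The shape of the bins matters even in case (P). Take $S=\{\tau^{\pm1}\}$, and remove $z$ and $\chi$ from the test team. The proof of Lemma~\ref{lem:steer} is unaffected. Give both agents the uniform $n\times n$ grid, with $n$ even, and let $h(x,y)=\lfloor nx\rfloor\bmod2$. Consider the joint policy $a^1=a^2=h$, $e=0$, and let $\rho\le1/4$.

Under the perturbed policy, $e$ is independent of the state, so $\mu=\lambda$. Within any bin, $2ny$ is uniform modulo $2$ and independent of $x$. So from every bin and under every action, the next label is $0$ or $1$ with equal probability. The stage cost depends on the bin only through its label. Hence $\hat V$ is a function of $h$, and the continuation term in \eqref{eq:Q} does not depend on the action. Matching bits minimizes the stage cost, so the policy is a subjective equilibrium for every $\delta>0$. Yet Lemma~\ref{lem:steer} gives $\Reg^1\ge\kappa$ for every even $n$.

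The proof of \cite[Proposition 6.1]{AYY} concludes that each agent is nearly optimal at a subjective equilibrium once the quantizers are fine. When deviations may use the true state, this example shows that a further hypothesis is needed. Proposition~\ref{prop:regret} supplies one for the games studied here.

\section{Conclusion}

We determined when the agents of an affine game on the torus can all have fine enough quantizers, and how many bins they need. Unipotent dynamics need polynomially many, solvable dynamics with an expanding direction need exponentially many, and nonamenable dynamics admit no sufficient quantizers. The results concern time-invariant quantizers and kernels with a deterministic component. The quantizer of Theorem~\ref{thm:upper} uses knowledge of $S$, though not of the costs or of the probabilities $p_s$. We leave open whether agents can learn such a quantizer from play.

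\end{document}
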